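\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{The Price of Smoothness in Adversarially Robust Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The trade-off between accuracy and adversarial robustness is often attributed to the absence of accurate predictors that are smooth. We determine when this explanation is valid for least squares regression with many outputs:
\begin{quote}\itshape
Robustness implies smoothness, for all data distributions and with dimension-free constants, exactly when Lipschitz maps from the perturbation norm to Euclidean space can be extended with bounded loss.
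\end{quote}
With $d$ inputs and $k$ outputs, the worst-case ratio of the optimal Jacobian-penalized risk to the optimal adversarial risk has order $1$ for $\ell_2$ perturbations, $\min\{k,\log d\}$ for $\ell_\infty$ perturbations, and $\min\{k,d\}$ for $\ell_1$ perturbations. These orders are attained in Gaussian linear regression. The upper bounds follow from a pointwise smoothing theorem that makes no assumption on the data.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $(X,Y)$ be a random pair in $\R^d\times\R^k$ with $\E|Y|^2<\infty$, where $|\cdot|$ is the Euclidean norm. An adversary may move $X$ by at most $\epsilon$ in a norm $\norm{\cdot}$. The standard and adversarial risks of a Borel predictor $h\colon\R^d\to\R^k$ are
\[
R(h)=\E|h(X)-Y|^2\,,\qquad R_\epsilon(h)=\E\sup_{\norm{\Delta}\le\epsilon}|h(X+\Delta)-Y|^2\,,
\]
and we put $R_\star=\inf_hR(h)$. Bahmani \cite{Bah24} proposed that $R_\epsilon$ cannot be comparable to $R_\star$ unless some nearly optimal predictor is smooth. He proved this with smoothness measured by the oscillation
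\[
\omega_\epsilon h(x)=\sup_{\norm{\Delta}\le\epsilon}|h(x+\Delta)-h(x)|\,.
\]
The form of his bound that we need follows from the triangle inequality:
\begin{equation}\label{eq:bah}
\E\,\omega_\epsilon h(X)^2\le 4R_\epsilon(h)\,.
\end{equation}
He interprets the left-hand side as $\epsilon^2$ times a mean squared gradient, which leads to an analogy with the Poincar\'e inequality.

This interpretation is accurate for a fixed smooth predictor as $\epsilon\to0$. At a fixed radius, however, a robust predictor need not even be continuous. To reach a statement about derivatives, one has to show that a robust predictor can be \emph{replaced} by an accurate predictor with a small derivative. If it cannot, then lower bounds on derivatives need not limit robustness, and methods that penalize or certify derivatives may miss every robust solution.

To pose the question quantitatively, let $\norm{W}=\sup_{\norm{v}\le1}|Wv|$ for a $k\times d$ matrix $W$. For a $C^1$ predictor $f$ with Jacobian $Df$, define
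\[
J_\epsilon(f)=R(f)+\epsilon^2\,\E\norm{Df(X)}^2\,.
\]
The \emph{price of smoothness} $\Gamma_k$ of the norm is the least number in $[1,\infty]$ such that
\begin{equation}\label{eq:price}
\inf_{f\in C^1}J_\epsilon(f)\le\Gamma_k\inf_hR_\epsilon(h)
\end{equation}
for every law of $(X,Y)$ and every $\epsilon>0$. The smoothness principle holds for a family of norms when $\Gamma_k$ is bounded on that family.

\subsection*{Related Work}
Adversarial training is linked to gradient penalties by Taylor expansion in \cite{SOB19,FO21}, and to operator norm penalties on the Jacobian in \cite{RKH20}. In binary classification it is a nonlocal perimeter regularization \cite{BGM21}, which converges to a local one as $\epsilon\to0$ in fixed dimension \cite{BSt22}. Lipschitz constants are used to certify robustness in \cite{HA17}, and as a proxy for it in the lower bound of \cite{BS23}. For classifiers with hard labels, distance functions convert robustness into smoothness under any norm \cite{YRZ20,BSt22}. That construction does not produce a general vector of responses. Smoothing each of $k$ outputs separately gives only $\Gamma_k\lesssim k$.\footnote{Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide only such constants.}

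The closest mathematical results concern the extension of Lipschitz maps. Ball \cite{Bal92} related this problem to Markov chains, and \cite{NPSS06} verified his condition for $\ell_p$ with $2\le p<\infty$. The use of extension theorems to approximate uniformly continuous maps is classical; see \cite[Chapter 2]{BL00} and, for maps defined on nets, \cite{Nao21}. These approximation results assume one modulus of continuity for all pairs of points. A small adversarial risk gives much less. It controls only pairs at distance at most $\epsilon$, only near the data, and with a bound that varies from point to point.

\subsection*{Contributions and Remarks}
Theorem~\ref{thm:main} shows that, for every norm and every $k$,
\[
e_k^2\lesssim\Gamma_k\lesssim\min\{e_k^4,\,M^2,\,k\}\,,
\]
where $e_k$ is the Lipschitz extension constant from the norm to Euclidean $\R^k$, and $M$ is its Markov type constant. The smoothness principle is therefore equivalent to a Lipschitz extension theorem. The main step is Lemma~\ref{lem:local}, which removes the need for any control on distant pairs. It wraps the outputs around a torus, smooths the wrapped predictor, and decodes the result.

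Section~\ref{sec:example} finds the order of $\Gamma_k$ for $\ell_p$ perturbations. It shows that the principle can fail in jointly Gaussian models, and also with independent uniform features. Section~\ref{sec:condition} gives a two-sided criterion for robustness, quantifies the Poincar\'e analogy of \cite{Bah24}, and treats probabilistic classifiers.

Our results concern population risks and unrestricted predictors, and they do not provide efficient algorithms. For general norms we leave open whether $e_k^4$ can be replaced by $e_k^2$. Among the $\ell_p$ norms, the order of $\Gamma_k$ is left undetermined when $1<p<2$ and $k\ll d$.

\section{Problem Setup and the Main Result}\label{sec:main}
Fix the norm $\norm{\cdot}$ on $\R^d$, and let $B(x,r)$ denote its closed balls. The \emph{extension constant} $e_k\ge1$ is the least number such that every $1$-Lipschitz map from a subset of $(\R^d,\norm{\cdot})$ to $(\R^k,|\cdot|)$ has an $e_k$-Lipschitz extension to $\R^d$. By the Arzel\`a--Ascoli theorem it suffices to consider finite subsets. Extending blocks of coordinates separately gives
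\begin{equation}\label{eq:blocks}
e_{mk}\le\sqrt m\,e_k\,.
\end{equation}
The \emph{Markov type constant} $M\ge1$ is the least number such that
\[
\E\norm{Z_n-Z_0}^2\le M^2n\,\E\norm{Z_1-Z_0}^2
\]
for every $n$ and every stationary reversible Markov chain $(Z_t)$ on a finite subset of $\R^d$. We set
\[
\Lambda=\min\{e_k^2,\,M,\,\sqrt k\}\,.
\]

\begin{thm}\label{thm:main}
The following statements hold for every norm on $\R^d$ and every $k\ge1$.
\begin{enumerate}
\item[(i)] For every bounded $h\colon\R^d\to\R^k$ and every $\epsilon>0$, there is a $C^\infty$ map $f\colon\R^d\to\R^k$ such that, at every $x\in\R^d$,
\begin{equation}\label{eq:pointwise}
|f(x)-h(x)|\le C\,\omega_\epsilon h(x)\,,\qquad \epsilon\norm{Df(x)}\le C\Lambda\,\omega_\epsilon h(x)\,.
\end{equation}
\item[(ii)] For every law of $(X,Y)$ and every $\epsilon>0$,
\[
\inf_{f\in C^1}\Big\{R(f)+\frac{\epsilon^2}{\Lambda^2}\,\E\norm{Df(X)}^2\Big\}\le C\inf_hR_\epsilon(h)\,.
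\]
In particular, $\Gamma_k\le C\Lambda^2$.
\item[(iii)] Conversely, $\Gamma_k\ge c\,e_k^2$.
\end{enumerate}
\end{thm}

The map $f$ in (i) does not depend on the data distribution. The geometry of the norm affects only its derivative, and not its distance from $h$.

The proof uses three lemmas. We write $\lip f(x)=\limsup_{y\to x}|f(y)-f(x)|/\norm{y-x}$, and recall that a map with $\lip f\le K$ at every point of a convex set is $K$-Lipschitz on that set. The first lemma is a Whitney-type gluing argument, and it is used in both directions of the theorem.

\begin{lem}\label{lem:glue}
Let $g\colon\R^d\to[0,\infty)$ be Lipschitz, and let $h\colon\R^d\to\R^k$ be constant near each zero of $g$. For $n\in\mathbb Z$ put $U_n=\{2^{n-2}<g<2^{n+2}\}$. Suppose there are maps $f_n\colon U_n\to\R^k$ with
\[
|f_n-h|\le A2^n\,,\qquad\lip f_n\le K+K'2^n\qquad\text{on }U_n\,.
\]
Then there is $f\colon\R^d\to\R^k$ with $|f-h|\le Ag$ and $\lip f\le K+K'g+6A\lip g$ everywhere.
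\end{lem}

\begin{proof}
Let $\chi_n$ vanish outside $[2^{n-1},2^{n+1}]$, equal $1$ at $2^n$, and be affine on the two intervals in between. Then $\chi_n$ is $2^{1-n}$-Lipschitz, and for $t>0$ we have $\sum_n\chi_n(t)=1$ and $\sum_n2^n\chi_n(t)=t$. Define $f=\sum_n\chi_n(g)f_n$ where $g>0$, and $f=h$ where $g=0$. The bound $|f-h|\le Ag$ follows.

If $g(x)>0$ and $y$ is close to $x$, then
\begin{align*}
f(y)-f(x)&=\sum_n\chi_n(g(y))\big(f_n(y)-f_n(x)\big)\\
&\quad+\sum_n\big(\chi_n(g(y))-\chi_n(g(x))\big)\big(f_n(x)-h(x)\big)\,.
\end{align*}
At most three indices contribute, and $x,y\in U_n$ for each of them. The second sum thus has length at most $6A|g(y)-g(x)|$, which gives the bound on $\lip f(x)$. If $g(x)=0$, then $|f(y)-f(x)|=|f(y)-h(y)|\le Ag(y)$ for $y$ close to $x$, so $\lip f(x)\le A\lip g(x)$.
\end{proof}

The second lemma smooths maps of bounded range. Its three bounds adapt three classical arguments: H\"older extension \cite{Min70}, Ball's duality \cite{Bal92}, and the Steiner point \cite[Chapter 3]{BL00}.

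\begin{lem}\label{lem:bounded}
Let $U\subset\R^d$ and $0<\eta\le1$. Suppose that $H$ maps $U$ into the Euclidean unit ball of $\R^m$, and that $|H(x)-H(y)|\le\eta$ whenever $\norm{x-y}\le1$. Then there is $F\colon U\to\R^m$ with $|F-H|\le4\eta$ whose Lipschitz constant is at most
\[
\min\{8e_m^2/\eta,\ 2M,\ 2\sqrt m\}\,.
\]
\end{lem}

\begin{proof}
We give one construction for each term.

\emph{The extension constant.} Minty's theorem \cite{Min70} states that a $\frac12$-H\"older map from a subset of any metric space to a Hilbert space extends to the whole space with the same constant. On a maximal $\eta^2$-separated subset of $U$ we have $|H(x)-H(y)|\le2\norm{x-y}^{1/2}$. Let $H_1$ be the resulting extension to $U$. Comparing with a point of the subset within distance $\eta^2$ gives $|H_1-H|\le3\eta$.

Now let $\sqrt\delta=\eta/(4e_m)$. On a maximal $\delta$-separated subset of $U$, the map $H_1$ is $2/\sqrt\delta$-Lipschitz. This restriction has an extension $F$ with Lipschitz constant $2e_m/\sqrt\delta=8e_m^2/\eta$. Finally, $|F-H_1|\le2e_m\sqrt\delta+2\sqrt\delta\le\eta$.

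\emph{The Markov type constant.} We look for $F$ with values in the unit ball such that $|F(x)-H(x)|^2\le\eta^2$ and $|F(x)-F(y)|^2\le4M^2\norm{x-y}^2$. By compactness we may assume that $U$ is finite. The constraints are convex in $F$. By the minimax theorem, it suffices to show that
\begin{equation}\label{eq:dual}
\begin{split}
\min_F\Big\{\sum_x\pi_x|F(x)-H(x)|^2&+\frac12\sum_{x,y}c_{xy}|F(x)-F(y)|^2\Big\}\\
&\le\eta^2\sum_x\pi_x+2M^2\sum_{x,y}c_{xy}\norm{x-y}^2
\end{split}
\end{equation}
for all weights $\pi_x\ge0$ and $c_{xy}=c_{yx}\ge0$. Projection onto the unit ball increases no term on the left, so the restriction on the range does not change the minimum. By continuity and scaling we may assume that $\pi$ is a strictly positive probability vector.

For a large integer $n$, the entries $P_{xy}=c_{xy}/(n\pi_x)$, $x\ne y$, can be completed to a stochastic matrix with $P_{xx}\ge\frac12$. This matrix is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. Let $(Z_t)$ be its stationary chain with law $\pi$, and put $Q=n(I-P)$. The left-hand side of \eqref{eq:dual} equals $\inp{H,Q(I+Q)^{-1}H}_\pi$. Since $\lambda^n\le1/(1+n(1-\lambda))$ on $[0,1]$, this is at most
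\[
\inp{H,(I-P^n)H}_\pi=\frac12\E|H(Z_n)-H(Z_0)|^2\le\frac{\eta^2}2+2\,\E\norm{Z_n-Z_0}^2\,.
\]
Here we used $|H(x)-H(y)|^2\le\eta^2+4\norm{x-y}^2$. The definition of $M$ now gives \eqref{eq:dual}.

\emph{The dimension.} With $G$ a standard Gaussian vector in $\R^m$, define
\[
u(x,\theta)=\sup_{y\in U}\big\{\inp{\theta,H(y)}-2|\theta|\,\norm{x-y}\big\}\,,\qquad F(x)=\E\,[G\,u(x,G)]\,.
\]
Since $|u(x,\theta)-u(x',\theta)|\le2|\theta|\norm{x-x'}$, the Cauchy--Schwarz inequality shows that $\inp{v,F}$ is $2\sqrt m$-Lipschitz for every unit vector $v$. Points $y$ with $\norm{x-y}>\eta/2$ do no better than $y=x$ in the supremum. Hence $\theta\mapsto u(x,\theta)-\inp{\theta,H(x)}$ is a supremum of $2\eta$-Lipschitz functions. Gaussian integration by parts yields $|F(x)-H(x)|\le2\eta$.
\end{proof}

The third lemma drops the bound on the range. The set $U$ is arbitrary, so points at distance slightly above $1$ may have values that are arbitrarily far apart. No extension theorem can be applied to such a map directly.

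\begin{lem}\label{lem:local}
Let $U\subset\R^d$, and let $h\colon U\to\R^k$ satisfy $|h(x)-h(y)|\le1$ whenever $\norm{x-y}\le1$. Then there is $f\colon U\to\R^k$ such that $|f-h|\le C$, and
\[
|f(x)-f(y)|\le C\Lambda\norm{x-y}\qquad\text{whenever }\norm{x-y}\le1\,.
\]
\end{lem}

\begin{proof}
We use random Fourier features \cite{RR07} whose frequencies obey the uncertainty principle of \cite{LV10}. There are absolute constants $\kappa\in(0,1)$ and $C_0\in\mathbb N$, and vectors $w_1,\dots,w_N\in\R^k$ with $N=C_0k$, such that
\begin{equation}\label{eq:frame}
\frac{|v|^2}2\le\frac1N\sum_{j=1}^N\inp{w_j,v}^2\le2|v|^2\,,\qquad\frac1N\sum_{j\in I}\inp{w_j,v}^2\le\frac{|v|^2}{12}
\end{equation}
for every $v$ and every set $I$ of at most $\kappa N$ indices.

To see this, take the $w_j$ independent and standard Gaussian. For a Gaussian $n\times k$ matrix, each of the bounds $s_{\max}\le\sqrt n+\sqrt k+t$ and $s_{\min}\ge\sqrt n-\sqrt k-t$ on the singular values fails with probability at most $e^{-t^2/2}$ \cite{DS01}. Apply this with $t=\sqrt N/10$ to the full matrix, and to the at most $(e/\kappa)^{\kappa N}$ submatrices with $\lfloor\kappa N\rfloor$ rows. A union bound gives \eqref{eq:frame} when $\kappa$ is small and $C_0$ is large.

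\emph{Encoding.} Define $\Theta\colon\R^k\to\mathbb C^N=\R^{2N}$ by
\[
\Theta(a)=N^{-1/2}\big(e^{i\inp{w_j,a}}\big)_{j\le N}\,.
\]
Then $|\Theta(a)|=1$ and $|D\Theta(a)v|\le\sqrt2|v|$. Put $\eta=\sqrt\kappa/150$, and rescale $h$ so that $|h(x)-h(y)|\le\eta/2$ whenever $\norm{x-y}\le1$. By Lemma~\ref{lem:bounded} and \eqref{eq:blocks}, there is a $C\Lambda$-Lipschitz map $F=N^{-1/2}(\phi_j)_{j\le N}$ on $U$ with
\[
|F(x)-\Theta(h(x))|\le4\eta\,.
\]
Projecting each $\phi_j$ onto the complex unit disc preserves both properties, so we may assume that $|\phi_j|\le1$.

\emph{Decoding.} For $x\in U$ consider
\[
\psi_x(a)=\inp{F(x),\Theta(a)}=\frac1N\sum_j\operatorname{Re}\big(\overline{\phi_j(x)}\,e^{i\inp{w_j,a}}\big)
\]
on the ball $D_x=\{a:|a-h(x)|\le50\eta\}$. For $a\in D_x$ we have $|F(x)-\Theta(a)|\le75\eta$. Therefore the set $I$ of indices with $|\phi_j(x)-e^{i\inp{w_j,a}}|>\frac12$ has at most $4(75\eta)^2N=\kappa N$ elements. The real part above is at least $\frac12$ for $j\notin I$, and at least $-1$ for $j\in I$. By \eqref{eq:frame},
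\begin{equation}\label{eq:concave}
\begin{split}
-\nabla^2\psi_x(a)[v,v]&=\frac1N\sum_j\inp{w_j,v}^2\operatorname{Re}\big(\overline{\phi_j(x)}\,e^{i\inp{w_j,a}}\big)\\
&\ge\Big(\frac12\cdot\frac12-\frac32\cdot\frac1{12}\Big)|v|^2=\frac{|v|^2}8\,.
\end{split}
\end{equation}
Let $f(x)$ be the unique maximizer of $\psi_x$ on $D_x$. Because $|\Theta|$ is constant, $\Theta(a)$ is orthogonal to the range of $D\Theta(a)$. Hence $|\nabla\psi_x(h(x))|\le4\sqrt2\,\eta\le6\eta$, and \eqref{eq:concave} gives $|f(x)-h(x)|\le48\eta$. In particular, $f(x)$ is interior to $D_x$ and $\nabla\psi_x(f(x))=0$.

If $\norm{x-y}\le1$, then $|f(y)-h(x)|\le49\eta$, so $f(y)\in D_x$. Using \eqref{eq:concave} again,
\[
\frac18|f(x)-f(y)|\le|\nabla\psi_x(f(y))|=|\nabla\psi_x(f(y))-\nabla\psi_y(f(y))|\le\sqrt2\,|F(x)-F(y)|\,.
\]
Undoing the rescaling of $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
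(i) Let $\Omega_s(x)$ be the diameter of $h(B(x,s))$. Put $r=\epsilon/6$ and
\[
g(x)=\frac1r\int_r^{2r}\Omega_s(x)\,ds\,,
\]
so that $\Omega_r\le g\le\Omega_{2r}$. If $\norm{x-y}=\delta\le r/2$, then $\Omega_s(y)\le\Omega_{s+\delta}(x)$, and thus $g(y)-g(x)\le\delta\,\Omega_{2r+\delta}(x)/r$. Exchanging $x$ and $y$, we find that $g$ is Lipschitz and $\lip g\le\Omega_{3r}/r$. If $g(x)=0$, then $h$ is constant on $B(x,r)$.

On the set $U_n$ of Lemma~\ref{lem:glue} we have $|h(x)-h(y)|\le2^{n+2}$ whenever $\norm{x-y}\le r$. After rescaling, Lemma~\ref{lem:local} provides $f_n$ on $U_n$ with $|f_n-h|\le C2^n$ and $\lip f_n\le C\Lambda2^n/r$. Lemma~\ref{lem:glue} then gives a map $\tilde f$ on $\R^d$ with
\[
|\tilde f-h|\le C\,\Omega_{\epsilon/2}\,,\qquad\epsilon\lip\tilde f\le C\Lambda\,\Omega_{\epsilon/2}\,.
\]
For $y\in B(x,\epsilon/2)$ we have $\Omega_{\epsilon/2}(y)\le2\omega_\epsilon h(x)$. On this ball, $\tilde f$ is therefore within $C\omega_\epsilon h(x)$ of $h(x)$ and has Lipschitz constant at most $C\Lambda\omega_\epsilon h(x)/\epsilon$. The convolution of $\tilde f$ with a smooth probability density supported in $B(0,\epsilon/4)$ satisfies \eqref{eq:pointwise}.

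(ii) For bounded $h$, combine \eqref{eq:pointwise} with \eqref{eq:bah}. For a general $h$ with $R_\epsilon(h)<\infty$, first project its values onto a large Euclidean ball centered at the origin. This does not increase $\omega_\epsilon h$, and the standard risk tends to $R(h)$ as the ball grows.

(iii) Let $S\subset\R^d$ be finite and let $\varphi\colon S\to\R^k$ be $1$-Lipschitz. We construct an extension of $\varphi$ by solving one regression problem at each scale. Let $g$ be the distance to $S$, and let $h(x)$ be the value of $\varphi$ at a point of $S$ nearest to $x$, with ties broken in a fixed order. Then $h$ is bounded and constant near each point of $S$, and
\[
|h(y)-h(x)|\le2g(x)+2\norm{x-y}\,.
\]
Fix $n\in\mathbb Z$. Let $T_n$ be the compact set $\{g\le2^{n+2}\}$, and let $h_n$ be the convolution of $h$ with a smooth probability density supported in $B(0,2^n)$. The last display implies that
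\begin{equation}\label{eq:hn}
|h_n(x+\Delta)-h(x)|\le12\cdot2^n\qquad\text{for }x\in T_n\,,\ \norm{\Delta}\le2^n\,.
\end{equation}
Take any probability measure $\mu$ on $T_n$, and consider $X\sim\mu$, $Y=h_n(X)$ and $\epsilon=2^n$. By \eqref{eq:hn}, $R_\epsilon(h_n)\le24^2\,4^n$. Thus \eqref{eq:price} gives
\[
\sup_\mu\inf_{f\in C^1}\int\big(|f-h_n|^2+4^n\norm{Df}^2\big)\,d\mu\le24^2\,4^n\,\Gamma_k\,.
\]
The integral is convex in $f$. It is linear and weakly continuous in $\mu$, which ranges over a compact convex set. By the minimax theorem \cite{Fan53}, the supremum and the infimum can be exchanged. Hence a single $f_n\in C^1$ satisfies
\[
|f_n-h_n|^2+4^n\norm{Df_n}^2\le25^2\,4^n\,\Gamma_k\qquad\text{on }T_n\,.
\]
Together with \eqref{eq:hn}, this verifies the hypotheses of Lemma~\ref{lem:glue} with $A=37\sqrt{\Gamma_k}$, $K=25\sqrt{\Gamma_k}$ and $K'=0$. The resulting map agrees with $\varphi$ on $S$ and is $247\sqrt{\Gamma_k}$-Lipschitz. Therefore $e_k\le247\sqrt{\Gamma_k}$.
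\end{proof}

\section{Least Squares Regression under $\ell_p$ Perturbations}\label{sec:example}
We now take $\norm{\cdot}=\norm{\cdot}_p$ and define
\[
T_p(d,k)=\begin{cases}\min\{k,d\}^{2/p-1}\,,&1\le p\le2\,,\\[2pt]\min\{k,\,p,\,\log d\}\,,&2<p\le\infty\,.\end{cases}
\]
We assume $d\ge5$, since $\Gamma_k\asymp1$ in bounded dimension. The distributions in the proof of Theorem~\ref{thm:main}(iii) are not explicit. The next proposition shows that here they can be taken to be Gaussian, so that the regression function is linear.

\begin{prop}\label{prop:gaussian}
For every $p\in[1,\infty]$, $k\ge1$, $\epsilon>0$ and $A\ge1$, there is a jointly Gaussian pair $(X,Y)$ in $\R^d\times\R^k$, with $X$ nondegenerate and $R_\star>0$, that has the following two properties.
\begin{enumerate}
\item[(a)] Some predictor $h$ satisfies $R_\epsilon(h)\le25R_\star$.
\item[(b)] Every $f\in C^1$ with $R(f)\le AR_\star$ satisfies $\epsilon^2\,\E\norm{Df(X)}^2\ge c\,T_p(d,k)\,R_\star$.
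\end{enumerate}
\end{prop}

Thus accuracy and robustness are compatible up to a constant factor. Yet no predictor is smooth, even among those that lose the arbitrarily large factor $A$ in accuracy. The construction uses the classical badly complemented Euclidean subspaces of $\ell_p$. For $p=1$, the robust predictor is the linear programming decoder of \cite{CT05}.

\begin{proof}
We will choose $m\le k$ and a $d\times m$ matrix $V$ such that
\begin{equation}\label{eq:V}
\norm{Vz}_p\ge|z|\quad\text{for all }z\in\R^m\,,\qquad\tr(WV)\le\frac{Cm\norm{W}}{\sqrt{T_p(d,k)}}\quad\text{for all }W\in\R^{m\times d}\,.
\end{equation}
Unused rows of $V$ are set to zero.

For $p\le2$, let $m=\min\{k,\lfloor d/2\rfloor\}$. By Kashin's theorem \cite{Kas77}, there is a $2m\times m$ matrix $Q$ with orthonormal columns such that $\norm{Qz}_1\ge c\sqrt m\,|z|$ for all $z$. By H\"older's inequality, $V=Cm^{1/2-1/p}Q$ has the first property in \eqref{eq:V}. Each column of $W$ has length at most $\norm{W}$. Therefore
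\[
\tr(WV)\le\sqrt{2m}\,\norm{W}\,\norm{V}_F\le Cm^{3/2-1/p}\norm{W}\,,
\]
where $\norm{\cdot}_F$ is the Frobenius norm. This is the second property.

For $p>2$, let $m=\lfloor\min\{k,p,\log_5d\}\rfloor$. Take a $\frac12$-net $v_1,\dots,v_n$ of the unit sphere of $\R^m$ with $n\le5^m$, and let $V$ have rows $2v_i$. Then $\norm{Vz}_p\ge\norm{Vz}_\infty\ge|z|$. For a standard Gaussian $G\in\R^m$, let $\sigma_i=\operatorname{sign}\inp{v_i,G}$ for $i\le n$, and $\sigma_i=0$ otherwise. We have $\norm{\sigma}_p\le n^{1/p}\le5$, and $\E[\sigma_iG]=\sqrt{2/\pi}\,v_i$ for $i\le n$. As in the little Grothendieck inequality,
\[
\tr(WV)=\sqrt{2\pi}\;\E\inp{G,W\sigma}\le5\sqrt{2\pi m}\,\norm{W}\,.
\]
This proves \eqref{eq:V} in both cases.

Now let
\[
X=VZ+\zeta\,,\qquad Y=Z+\xi\,,
\]
where $Z\sim N(0,s^2I_m)$, $\zeta\in\R^d$ and $\xi\in\R^m$ are independent centered Gaussian vectors. The covariances of $\zeta$ and $\xi$ are multiples of the identity, chosen so that $\E\norm{\zeta}_p^2=\E|\xi|^2=\epsilon^2$. We pad $Y$ with $k-m$ zeros. Discarding the corresponding outputs of a predictor increases neither its risk nor its Jacobian.

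Let $h(x)$ be the shortest minimizer of $z\mapsto\norm{x-Vz}_p$. For $\norm{\Delta}_p\le\epsilon$,
\[
|h(X+\Delta)-Z|\le\norm{Vh(X+\Delta)-VZ}_p\le2\norm{\zeta+\Delta}_p\le2\norm{\zeta}_p+2\epsilon\,.
\]
Hence $\epsilon^2\le R_\star\le R_\epsilon(h)\le25\epsilon^2$, which proves (a).

For (b), choose $s$ with $ms^2\ge100A\epsilon^2$. If $R(f)\le AR_\star$, then $\E|f(X)-Z|^2\le ms^2/4$. We may assume that $\E\norm{Df(X)}^2<\infty$. With $W=\E Df(X)$, Gaussian integration by parts and the Cauchy--Schwarz inequality give
\[
s^2\tr(WV)=\E\inp{f(X),Z}\ge ms^2/2\,.
\]
By \eqref{eq:V} and Jensen's inequality, $\E\norm{Df(X)}^2\ge\norm{W}^2\ge c\,T_p(d,k)$.
\end{proof}

\begin{thm}\label{thm:lp}
For $\ell_p$ perturbations on $\R^d$, with constants independent of $p$, $d$ and $k$,
\[
\Gamma_k\asymp\begin{cases}\min\{k,d\}\,,&p=1\,,\\ d^{2/p-1}\,,&1<p<2\ \text{and}\ k\ge d\,,\\ \min\{k,\,p,\,\log d\}\,,&2\le p\le\infty\,.\end{cases}
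\]
\end{thm}

\begin{proof}
Proposition~\ref{prop:gaussian} with $A=T_p(d,k)$ gives $\Gamma_k\gtrsim T_p(d,k)$. For the upper bounds we use $\Gamma_k\lesssim\min\{k,M^2\}$. It is known that $M=1$ for $p=2$ \cite{Bal92}, and that $M\le4\sqrt{p-1}$ for $2\le p<\infty$ \cite{NPSS06}. For $p<2$, comparison with the Euclidean norm gives $M\le d^{1/p-1/2}$. For $p\ge q=\max\{2,\log d\}$, the $\ell_p$ and $\ell_q$ norms differ by a factor of at most $e$, so $M^2\lesssim\log d$.
\end{proof}

An affine predictor satisfies $R_\epsilon(f)\ge J_\epsilon(f)$, as one sees by comparing the perturbations $\Delta$ and $-\Delta$. Consequently, in the Gaussian model of Proposition~\ref{prop:gaussian} with $A=T_p(d,k)$, every affine predictor misses the optimal adversarial risk by a factor of order at least $T_p(d,k)$.

The covariates in that model are strongly correlated. A polynomial gap persists with independent features, when the response is the thermometer encoding \cite{BRRG18} of the input.

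\begin{prop}\label{prop:cube}
Let $X$ be uniform on $[0,1]^d$, and put $t_s=\frac14+\frac s{2d}$. Let $Y=h(X)$, where $h_{js}(x)=\mathbf 1\{x_j>t_s\}$ for $1\le j,s\le d$. Under $\ell_1$ perturbations of radius $\epsilon=1$, we have $R_\epsilon(h)\le3d$, whereas $J_\epsilon(f)\ge d^{3/2}/64$ for every $f\in C^1$.
\end{prop}

\begin{proof}
A perturbation $\Delta$ changes at most $\sum_j(2d|\Delta_j|+1)\le3d$ outputs, which proves the first claim. For the second, note that $\norm{Df}^2=\max_j|\partial_jf|^2\ge d^{-1}\sum_{j,s}(\partial_jf_{js})^2$. Hence
\[
J_\epsilon(f)\ge\sum_{j,s}\E\Big[(f_{js}-h_{js})^2+\frac1d(\partial_jf_{js})^2\Big]\,.
\]
Fix $(j,s)$ and all inputs except $x_j$, and consider the interval of half-length $w=1/(4\sqrt d)$ about $t_s$. If $|f_{js}-h_{js}|\ge\frac14$ throughout one half of this interval, then the first term integrates to at least $w/16=1/(64\sqrt d)$. Otherwise $f_{js}$ varies by at least $\frac12$ on the interval, and the second term integrates to at least $1/(8dw)=1/(2\sqrt d)$. Summing over the $d^2$ pairs gives the claim.
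\end{proof}

\section{A Necessary and Sufficient Condition for Adversarial Robustness}\label{sec:condition}
Since \eqref{eq:pointwise} holds at every point, it also controls the derivative away from the data. For $f\in C^1$, the risk certified by local Lipschitz constants is
\[
\overline R_\epsilon(f)=\E\Big(|f(X)-Y|+\epsilon\sup_{\norm{\Delta}\le\epsilon}\norm{Df(X+\Delta)}\Big)^2\,.
\]

\begin{cor}\label{cor:certified}
For every law of $(X,Y)$, every $\epsilon>0$ and every $\tau\in(0,1]$,
\[
\inf_hR_\epsilon(h)\le\inf_{f\in C^1}\overline R_\epsilon(f)\le\frac{C\Lambda^2}{\tau^2}\inf_hR_{(1+\tau)\epsilon}(h)\,.
\]
\end{cor}

\begin{proof}
The first bound is the mean value inequality. For the second, truncate $h$ as in the proof of Theorem~\ref{thm:main}(ii), and apply part (i) with radius $\tau\epsilon$. For $\norm{\Delta}\le\epsilon$ we have $\omega_{\tau\epsilon}h(x+\Delta)\le2\,\omega_{(1+\tau)\epsilon}h(x)$. The claim follows from \eqref{eq:bah}.
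\end{proof}

For Euclidean perturbations $\Lambda=1$. Up to absolute constants in the risk and in the radius, accuracy and robustness are then compatible if and only if some nearly optimal predictor has a small Jacobian near the data. This holds for every distribution and any number of outputs. Since $\overline R_{\epsilon/2}\ge J_\epsilon/4$, Theorem~\ref{thm:main}(iii) shows that such a criterion holds for a family of norms only if their extension constants are bounded.

The Poincar\'e analogy behaves in the same way. Write $\operatorname{Var}$ for the trace of the covariance matrix, and let $P_k$ be the least constant such that $\operatorname{Var}f(X)\le P_k\,\E\norm{Df(X)}^2$ for all $f\in C^1(\R^d;\R^k)$. By \eqref{eq:pointwise}, the triangle inequality and truncation,
\[
\sup_h\frac{\operatorname{Var}h(X)}{\E\,\omega_\epsilon h(X)^2}\le C\Big(1+\frac{\Lambda^2P_k}{\epsilon^2}\Big)\,.
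\]
Up to normalization, the left-hand side is the pseudo-Poincar\'e constant of \cite{Bah24} for the squared loss, all square integrable predictors, and no regularizer.

We conclude with probabilistic classifiers, which take values in the unit simplex $\triangle^{k-1}$. For these, \cite{Bah24} bounds the sum of the standard and adversarial Kullback--Leibler risks from below by $L_\epsilon(h)/6$, where
\[
L_\epsilon(h)=\E\sup_{\norm{\Delta}\le\epsilon}\norm{h(X+\Delta)-h(X)}_1^2\,.
\]
Although the outputs are now measured in $\ell_1$, this quantity also controls a derivative, with no dependence on the number of classes. Put $\norm{W}_{\to1}=\sup_{\norm{v}\le1}\norm{Wv}_1$.

\begin{prop}\label{prop:softmax}
For every law of $X$ and every Borel $h\colon\R^d\to\triangle^{k-1}$,
\[
\inf_f\Big\{\E\norm{f(X)-h(X)}_1^2+\frac{\epsilon^2}{M^2}\,\E\norm{Df(X)}_{\to1}^2\Big\}\le C\,L_\epsilon(h)\,,
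\]
where the infimum is over $C^1$ maps $f\colon\R^d\to\triangle^{k-1}$.
\end{prop}

The proof applies a cubic cutoff to binary coordinates. We recall this device from recent work on Ball's question \cite{Bal92} about extending Lipschitz maps from $\ell_2$ to $\ell_1$. We cannot give a precise reference, and we claim neither the device nor its consequences for that question.

\begin{proof}
Let $\delta=1/n$ for a positive integer $n$. Define $b_{js}=\mathbf 1\{h_j\ge s\delta\}$ for $j\le k$ and $1\le s\le n$, and put $H=\sqrt\delta\,b$. Then
\[
|H(x)-H(y)|^2\le\norm{h(x)-h(y)}_1+k\delta\,,
\]
so that $\E\,\omega_\epsilon H(X)^4\le2L_\epsilon(h)+2k^2\delta^2$. Theorem~\ref{thm:main}(i) provides a smooth map $F=\sqrt\delta\,u$ with $|F-H|\le C\omega_\epsilon H$ and $\epsilon\norm{DF}\le CM\omega_\epsilon H$.

Let $\phi(t)=3t^2-2t^3$ on $[0,1]$, extended by constants to a $C^1$ function on $\R$. For $\beta\in\{0,1\}$ we have $|\phi'(t)|\le6|t-\beta|$ and $|\phi(t)-\beta|\le3|t-\beta|^2$. Define $q_j=\delta\sum_s\phi(u_{js})$. These bounds and the Cauchy--Schwarz inequality give
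\begin{align*}
\norm{q-h}_1&\le3|F-H|^2+k\delta\le C(\omega_\epsilon H)^2+k\delta\,,\\
\epsilon\norm{Dq}_{\to1}&\le6\epsilon\,|F-H|\,\norm{DF}\le CM(\omega_\epsilon H)^2\,.
\end{align*}
To return to the simplex, add $(1-\sum_jq_j)_+^2/k$ to each coordinate of $q$, and divide by the sum of the coordinates, which is then at least $3/4$. This operation is $C^1$ on the nonnegative orthant, is $8$-Lipschitz in $\ell_1$, and fixes the simplex. Applying it to $q$ gives $f$. It remains to square, take expectations, and let $\delta\to0$.
\end{proof}

\end{document}
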